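# Minimum-Divergence GLR for Optimal Symmetric Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When the mean and the variance of a Gaussian signal can both change, it is useful to detect a change and its reversal equally quickly. Ahad, Davenport and Xie introduced DAS-CUSUM for this purpose and stated a formula for its expected detection delay at average run length $\gamma$. We determine the best delay that a symmetric procedure can have. Let $n$ be $\log\gamma$ divided by the smaller of the two Kullback–Leibler divergences between the pre-change and post-change distributions. We give a procedure with a single explicit threshold whose delay is at most $n+\sqrt{n/\pi}+O(\log\log\gamma)$, and whose delays in the two directions differ by $O(\log\log\gamma)$. Every symmetric procedure of CUSUM type must pay a term of order $\sqrt n$ in the minimax sense, and the constant $1/\sqrt\pi$ is optimal under a mild variance condition. Without symmetry the corresponding term has order $\log\log\gamma$. We also show that the formula stated for DAS-CUSUM cannot hold, and we derive the correct relation. For every change, the new procedure is asymptotically faster than the best-tuned DAS-CUSUM, by a factor that can be arbitrarily large.

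## 1 Introduction

A sequential change detector observes $x_1,x_2,\dots$ and raises an alarm when their distribution appears to have changed. Its performance is described by the average run length (ARL) before a false alarm and the expected detection delay (EDD) after a change.

For the CUSUM and generalized likelihood ratio (GLR) procedures, the EDD is roughly the logarithm of the ARL divided by a Kullback–Leibler (KL) divergence. If the variance changes, this divergence depends on the direction of the change. A signal that alternates between two regimes can then produce two very different delays.

Ahad, Davenport and Xie [1] proposed the Data-Adaptive Symmetric CUSUM (DAS-CUSUM) to equalize these delays. For Gaussian data, a large window $w$ and ARL $\gamma\to\infty$, their main theorem [1, Theorem 5.1] states that

$$
\mathrm{EDD}=\frac{\log\gamma+o(1)}{\delta_0J+\log(1-\delta_0^2/w)}+w. \tag{1}
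$$

Here $J$ is the sum of the two KL divergences and $\delta_0$ is a tuning parameter. The theorem does not address how fast a symmetric procedure can be.

This paper answers that question to second order. We introduce the minimum-divergence GLR (MD-GLR) procedure and prove a non-asymptotic ARL bound, an expansion of its EDD, and a matching lower bound for symmetric procedures. A comparison with DAS-CUSUM also requires a correction, because (1) contradicts Lorden's information bound at the recommended value of $\delta_0$. We therefore find the true first-order delay of DAS-CUSUM under its best tuning and prove that MD-GLR strictly improves on it.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 describes the two procedures. Section 5 states the results and outlines their proofs, which are given in full in the Appendix.

## 2 Related work

Page [2] introduced CUSUM, and Lorden [3] proved its asymptotic optimality for known distributions. For an unknown post-change parameter, window-limited GLR procedures are first-order optimal [4]. Siegmund and Yakir [5] obtained minimax optimality up to a vanishing term in exponential families, where the cost of the unknown parameter has order $\log\log\gamma$. Among recursive procedures, the window-limited CUSUM [6] has excess delay $O(\sqrt{\log\gamma})$, and the recent predictive-mixture CUSUM [7] reduces this to $O((\log\log\gamma)^2)$. None of these procedures is symmetric.

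Symmetric change statistics go back at least to Basseville and Benveniste [8], and they are also used in [9]. The closest work to ours is [1], which supplies the problem and the statistic studied in Section 5.1. We know of no earlier lower bound that takes symmetry into account.

Several of our tools are borrowed. Linearizing a GLR statistic is standard in nonlinear renewal theory [10]. A square-root term in the time needed for several random walks to cross their boundaries is known from multihypothesis testing [11]. Our lower bound uses a change of measure as in [4]. It then uses a Gaussian limit experiment in the spirit of Hirano and Porter [12], who showed that nondifferentiable functionals have no locally asymptotically unbiased estimators. The analysis of DAS-CUSUM uses the tilting and block approximations of sample-path large deviations [13, Section 5.1]. It needs an additional argument because a single squared observation can be as large as the window length.

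## 3 Problem statement

The observations are independent and Gaussian. As in the theorem of [1], the pre-change distribution is known and the post-change distribution is unknown. We consider procedures that see the data only after standardization by the pre-change mean and standard deviation, as GLR and DAS-CUSUM do.

We may thus write $\theta=(\mu,\sigma)$ for $\mathcal N(\mu,\sigma^2)$ and take $\theta_0=(0,1)$. Under $\mathbb P_\theta$ all observations have parameter $\theta$, and $\mathbb P_0=\mathbb P_{\theta_0}$. A stopping time $T$ has ARL $\mathbb E_0T$ and EDD $\mathbb E_\theta T$. Throughout, $L=\log\gamma$.

Let $T^{(k)}$ be the run length of the same procedure applied to $x_{k+1},x_{k+2},\dots$. We say that $T$ is of **CUSUM type** if

$$
T\le k+T^{(k)}\qquad\text{for all }k\ge 0.
$$

In words, discarding the past never brings the alarm forward. CUSUM, GLR, Shiryaev–Roberts and DAS-CUSUM, started from zero, all have this property. It excludes rules that obtain a small EDD by usually stopping at time 1.

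For such procedures, $\mathbb E_\theta T$ equals Lorden's worst-case delay over change times and pre-change histories. Lorden's bound [3] then states that $\mathbb E_0T\ge\gamma$ implies

$$
\mathbb E_\theta T\ge(1-o(1))\,L/D_{\rm KL}(\theta,\theta_0)\qquad(\gamma\to\infty). \tag{2}
$$

### 3.1 Asymmetry of the divergence

After standardization, the reversed change has post-change parameter $\bar\theta=(-\mu/\sigma,1/\sigma)$. Define

$$
I(\theta)=D_{\rm KL}(\theta,\theta_0)=\tfrac12(\mu^2+\sigma^2-1-\log\sigma^2),\qquad K(\theta)=D_{\rm KL}(\theta_0,\theta)=I(\bar\theta),
$$

and put $J=I+K$ and $M=\min(I,K)$. With $\zeta=\log\sigma$,

$$
I-K=\sinh 2\zeta-2\zeta+\tfrac12\mu^2(1-e^{-2\zeta}). \tag{3}
$$

Hence $I-K$ has the sign of $\zeta$, and $M$ has a corner along the pure mean shifts $(\mu,1)$, $\mu\ne0$.

We call a family $(T_\gamma)$ **symmetric** if

$$
\mathbb E_\theta T_\gamma-\mathbb E_{\bar\theta}T_\gamma=o(\sqrt L)
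$$

uniformly on compact sets not containing $\theta_0$. Exactly symmetric procedures are included. Applying (2) in both directions shows that a symmetric family of CUSUM type with ARL at least $\gamma$ has EDD at least $(1-o(1))n(\theta)$, where

$$
n(\theta)=L/M(\theta).
$$

## 4 Minimum-divergence GLR (MD-GLR)

### 4.1 Adaptive estimation in DAS-CUSUM

Let $\hat\theta_{k,t}$ be the maximum likelihood estimate from $x_{k+1},\dots,x_t$. DAS-CUSUM uses the look-ahead estimate $\hat\theta_t=(\hat\mu_t,\hat\sigma_t)=\hat\theta_{t,t+w}$, a drift $v>0$ and a threshold $b>0$. With $S_0=0$, it is defined by

$$
s_t=\log\frac{f_{\hat\theta_t}(x_t)}{f_{\theta_0}(x_t)}+K(\hat\theta_t)-v,\qquad S_t=S_{t-1}^++s_t,\qquad T_D=w+\inf\{t:S_t>b\}.
$$

Put $Y_t=(x_t,x_t^2)$, $m_0=(0,1)$ and $\eta(\theta)=\big(\mu/\sigma^2,\ (1-\sigma^{-2})/2\big)$. Then

$$
s_t=\xi_t-v,\qquad \xi_t=\eta(\hat\theta_t)\cdot(Y_t-m_0). \tag{4}
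$$

For DAS-CUSUM we always take $w\ge4$, so that $s_t$ is integrable.

### 4.2 Proposed procedure

MD-GLR stops when both divergences are large on some recent segment:

$$
\Lambda_t=\max_{2\le j\le\min(t,w)}(j-1)\,M(\hat\theta_{t-j,t}),\qquad T_M=\inf\{t\ge2:\Lambda_t\ge b\}. \tag{5}
$$

This procedure is of CUSUM type. The factor $j-1$ accounts for the degree of freedom lost in estimating the variance.

### 4.3 Practical implementation

**Algorithm 1 (MD-GLR).** The inputs are the pre-change parameters and the target ARL $\gamma>1$.

1. Set $w=\lceil L^2\rceil+1$, and let $b$ be the positive root of
$$
e^b=8w\gamma(1+b). \tag{6}
$$
2. Standardize each observation and update the cumulative sums of $x_t$ and $x_t^2$.
3. Compute $\Lambda_t$ from the last $w+1$ cumulative sums, and raise an alarm if $\Lambda_t\ge b$.

Neither $w$ nor $b$ depends on the two distributions. Each observation costs $O(w)$ operations, compared with $O(1)$ for DAS-CUSUM.

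## 5 Theoretical results: EDD versus ARL

Let $Z$ be standard normal, and let $d(\theta)=L\,|1/I(\theta)-1/K(\theta)|$. Both $n(\theta)$ and $d(\theta)$ are unchanged when the change is reversed.

**Theorem 5.1.** *For all $\gamma>1$ and $w\ge2$, the threshold (6) gives $\mathbb E_0T_M\ge\gamma$. Suppose further that $\gamma\to\infty$, $w/L\to\infty$ and $\log w=O(\log L)$. Then, uniformly on compact sets not containing $\theta_0$,*

$$
\mathbb E_\theta T_M=n(\theta)+\mathbb E\Big(\sqrt{2n(\theta)}\,Z-d(\theta)\Big)^++O(\log L) \tag{7}
$$

*and $\operatorname{Var}_\theta T_M=O(L\log L)$. In particular,*

$$
\mathbb E_\theta T_M\le n(\theta)+\sqrt{n(\theta)/\pi}+O(\log L),\qquad \mathbb E_\theta T_M-\mathbb E_{\bar\theta}T_M=O(\log L).
$$

The middle term of (7) tends to zero for fixed $\sigma\neq1$ and equals $\sqrt{n(\theta)/\pi}$ for $\sigma=1$. The next theorem shows that a term of this size is unavoidable.

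**Theorem 5.2.** *Let $(T_\gamma)$ be a symmetric family of CUSUM type with $\mathbb E_0T_\gamma\ge\gamma$. Let $\Theta$ be a compact set that excludes $\theta_0$ and has a pure mean shift in its interior. Then*

$$
\liminf_{\gamma\to\infty}\ \sup_{\theta\in\Theta}\frac{\mathbb E_\theta T_\gamma-n(\theta)}{\sqrt{n(\theta)}}\ \ge\ \frac1{\sqrt{2\pi}}.
$$

*If also $\operatorname{Var}_\theta T_\gamma=o(L^{3/2})$ uniformly on compact sets not containing $\theta_0$, the right side can be replaced by $1/\sqrt\pi$.*

**Corollary 5.1.** *Among the families satisfying all conditions of Theorem 5.2,*

$$
\min_{(T_\gamma)}\ \limsup_{\gamma\to\infty}\ \sup_{\theta\in\Theta}\frac{\mathbb E_\theta T_\gamma-n(\theta)}{\sqrt{n(\theta)}}=\frac1{\sqrt\pi}.
$$

*Algorithm 1 attains the minimum for every such $\Theta$ simultaneously.*

**Remark 5.1.** The second-order cost of symmetry is paid at pure mean shifts, although their two divergences already agree. A symmetric procedure must wait longer than GLR when the variance has slightly increased, and it cannot reliably distinguish this case from an unchanged variance. Without the variance condition, we have shown only that the minimax constant lies between $1/\sqrt{2\pi}$ and $1/\sqrt\pi$.

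### 5.1 Comparison to DAS-CUSUM

Identify $\theta$ with its mean parameter $\mathbb E_\theta Y_1$ in the convex set $\mathcal M=\{(a,q):q>a^2\}$. A *path* is a step function $p:[0,\tau+1]\to\mathcal M$ with finitely many steps, for some $\tau>0$. Put $\bar p(u)=\int_u^{u+1}p$, and define the cost and gain of $p$ by

$$
\mathcal C(p)=\int_0^{\tau+1}I(p(u))\,du,\qquad \Gamma_v(p)=\int_0^\tau\big[\eta(\bar p(u))\cdot(p(u)-m_0)-v\big]du.
$$

For $v\ge0$ and $c>0$ let

$$
G_v(c)=\sup\{\Gamma_v(p):\mathcal C(p)<c\},\qquad G_v(0)=0.
$$

The following theorem replaces (1).

**Theorem 5.3.** *Fix $\theta\ne\theta_0$ and $v>0$, and write $J=J(\theta)$. Let $w$ and $b$ be chosen so that $\gamma=\mathbb E_0T_D\to\infty$.*

*(a) If $w$ is fixed and $\mathbb E_\theta s_1>0$, then $\mathbb E_\theta T_D=\gamma^{2/(w-1)+o(1)}$.*

*(b) If $L/w\to c\in[0,\infty)$ and $v<J$, then $b/w\to G_v(c)$ and*

$$
\mathbb E_\theta T_D=(1+o(1))\left(\frac{w\,G_v(c)}{J-v}+w\right).
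$$

**Corollary 5.2.** *Fix $\theta\neq\theta_0$. The infimum of $\mathbb E_\theta T_D$ over all $(w,v,b)$ with ARL at least $\gamma$ is $(1+o(1))L/R(J)$, where*

$$
\frac1{R(J)}=\min_{0\le v<J,\ c>0}\ \frac1c\left(1+\frac{G_v(c)}{J-v}\right).
$$

*With $z=\operatorname{arcosh}(1+J)$ and $I_*(J)=(z-1+e^{-z})/2$,*

$$
R(J)<I_*(J)\le M(\theta).
$$

Thus MD-GLR is faster to first order for every change, even when DAS-CUSUM is tuned with knowledge of $\theta$. Since $I_*(J)\le\frac12\log(2+2J)$, the limiting ratio of the delays for a pure mean shift exceeds $\mu^2/\log(2+2\mu^2)$. Table 1 evaluates the bound in three cases.

**Table 1.** Limiting ratio of the best DAS-CUSUM delay to the MD-GLR delay.

| Change | $M$ | $I_*(J)$ | Ratio exceeds |
|---|---|---|---|
| $\mathcal N(1,1)\leftrightarrow\mathcal N(2,2)$ | 0.347 | 0.292 | 1.18 |
| $\mathcal N(0,1)\leftrightarrow\mathcal N(3,1)$ | 4.50 | 1.02 | 4.4 |
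| $\mathcal N(1,1)\leftrightarrow\mathcal N(10,3)$ | 13.7 | 1.86 | 7.3 |

**Remark 5.2.** At the value $\delta_0^*$ recommended in [1, Corollary 5.1], the denominator of (1) is asymptotic to $J\sqrt w$. Formula (1) therefore contradicts (2) for every large fixed $w$. Its derivation uses the identity $\mathbb E_0e^{\delta_0s_t}=1$. This expectation is infinite for every $\delta_0>0$, because $1/\hat\sigma_t^2$ has a polynomial tail; see (17).

### 5.2 Sketch of the proofs

After linearization, $T_M$ is the first time that two random walks both exceed their boundaries. Wald's identity reduces its mean to an absolute moment of their difference, which gives (7).

For Theorem 5.2, the ARL constraint prevents $T_\gamma$ from stopping before a one-sided likelihood ratio test, except with negligible probability. What remains is a nonnegative waiting time. In the local limit experiment, symmetry determines the difference between the waiting times for the two directions. Nonnegativity then bounds each of them from below.

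For DAS-CUSUM with a fixed window, one unusually small variance estimate can cause a false alarm. With a long window, the data must follow an atypical path $p$. This has probability about $e^{-w\mathcal C(p)}$ and raises the statistic by about $w\Gamma_v(p)$.

## 6 Conclusion

Under the conditions of Corollary 5.1, the minimax delay of symmetric detection for Gaussian mean and variance is $n+(1+o(1))\sqrt{n/\pi}$. MD-GLR attains it with one threshold, and its first-order delay is smaller than that of DAS-CUSUM under any tuning. The delay comparisons are asymptotic, and we report no simulations. As in the theorem of [1], the analysis treats the pre-change distribution as known.

# Appendix

## A: Preliminary bounds

The letters $C$ and $c_1$ denote positive constants that may change from line to line. In mean parameters, the estimate from a segment is the average of $Y_t$ over that segment. The function $I(a,q)=\frac12(q-1-\log(q-a^2))$ is convex and has compact sublevel sets. Since $\log(q-a^2)\le\log q\le q/2$,

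$$
q\le4I(a,q)+2. \tag{8}
$$

**Lemma A.1.** *Let the observations be i.i.d.*

*(i) If $T$ is of CUSUM type, then $\mathbb P(T>jt)\le\mathbb P(T>t)^j$ and $\mathbb ET\le t/\mathbb P(T\le t)$ for positive integers $j,t$. In particular, $\mathbb E_0T\ge\gamma$ implies $\mathbb P_0(T\le t)\le t/\gamma$.*

*(ii) For a sequence of such procedures and numbers $a\to\infty$, if $T/a\to1$ in probability, then $\mathbb ET/a\to1$.*

*(iii) If $\mathbb P(T\le t)\le\beta t$ for all $t$, then $\mathbb ET\ge1/(2\beta)$.*

*Proof.* The event $\{T>jt\}$ implies the independent events $\{T^{(it)}>t\}$, $0\le i<j$. Summing the resulting geometric tail proves (i). For (ii), use (i) with $t=\lceil(1+\varepsilon)a\rceil$ for the upper bound and Fatou's lemma for the lower bound. For (iii), $\mathbb ET\ge\sum_{t\ge0}(1-\beta t)^+\ge1/(2\beta)$. ∎

**Lemma A.2.** *For $j\ge2$, the variable $(j-1)D_{\rm KL}(\hat\theta_{0,j},\theta)$ is stochastically dominated under $\mathbb P_\theta$ by $E_1+E_2+\log4$, where $E_1,E_2$ are independent standard exponentials. In particular, it is at least $y\ge0$ with probability at most $4(1+y)e^{-y}$.*

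*Proof.* By affine invariance take $\theta=\theta_0$. Let $V=j\hat\sigma^2/(j-1)$, which is distributed as $\chi^2_{j-1}/(j-1)$. Since $(j-1)\log(j/(j-1))\le1$,

$$
(j-1)I(\hat\theta_{0,j})\le\tfrac12j\hat\mu^2+\tfrac12(j-1)(V-1-\log V)+\tfrac12.
$$

The first two terms are independent. The first has tail at most $e^{-y}$. By the Chernoff bounds for the two chi-square tails, the second has tail at most $2e^{-y}$. Finally, $\frac12+\log2<\log4$. ∎

## B: Proof of Theorem 5.1

### Bounding the ARL

Since $M\le I$, Lemma A.2 and (6) give

$$
\mathbb P_0(T_M\le t)\le4tw(1+b)e^{-b}=t/(2\gamma).
$$

Lemma A.1(iii) yields $\mathbb E_0T_M\ge\gamma$.

### Linearizing the statistic

Let $\theta$ range over a compact set $\Theta$ excluding $\theta_0$. All estimates below are uniform on $\Theta$. Write $I,K$ for their values at $\theta$, and put

$$
m=\mathbb E_\theta Y_1,\qquad n_b=b/M(\theta),\qquad d_b=b/I-b/K,\qquad H=\lceil2b/\min_\Theta M\rceil.
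$$

We have $b=L+O(\log L)$, so $H\le w$ eventually.

By Bernstein's inequality, Lemma A.2 and a union bound, there is an event $\mathcal E$ with $\mathbb P_\theta(\mathcal E^c)\le b^{-10}$ on which, for all $0\le k<t\le H$,

$$
\Big|\sum_{i=k+1}^t(Y_i-m)\Big|\le C\Big(\sqrt{(t-k)\log b}+\log b\Big), \tag{9}
$$

and $(t-k-1)D_{\rm KL}(\hat\theta_{k,t},\theta)\le C\log b$ whenever $t-k\ge2$. In the rest of this step we work on $\mathcal E$, with $t\le H$.

The difference $I(\theta')-D_{\rm KL}(\theta',\theta)$ is affine in the mean parameter of $\theta'$. Applying (8) after standardizing by $\theta$ therefore gives $I(\theta')\le C(1+D_{\rm KL}(\theta',\theta))$ for all $\theta'$. Hence a segment of length at most $\varepsilon b$ contributes at most $C(\varepsilon b+\log b)$ to (5). Fix $\varepsilon<1/(2\max_\Theta M)$ so small that this is eventually below $b$.

With gradients taken in the mean parameter at $m$, define

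$$
A_t=t+\nabla\log I\cdot\sum_{i\le t}(Y_i-m),\qquad B_t=t+\nabla\log K\cdot\sum_{i\le t}(Y_i-m).
$$

For $t-k>\varepsilon b$, (9) gives $|\hat\theta_{k,t}-m|^2=O(\log b/b)$. Taylor's formula then gives

$$
(t-k-1)I(\hat\theta_{k,t})=I\,(A_t-A_k)+O(\log b),
$$

and the same holds with $K,B$ in place of $I,A$. Also, (9) implies $A_k,B_k\ge-C\log b$ for all $k\le H$.

Put $W_t=\min(A_t-b/I,\ B_t-b/K)$. By (9), $W_t=t-n_b+O(\sqrt{b\log b})$, and the increments of $W_t$ are $O(\log b)$. For large $C$ the preceding estimates show that

$$
\Lambda_t\ge b\ \Rightarrow\ W_t\ge-C\log b,\qquad W_t\ge C\log b\ \Rightarrow\ \Lambda_t\ge b.
$$

The second implication uses the segment with $k=0$, whose length then exceeds $\varepsilon b$. Consequently there are deterministic integers $n_\pm=n_b+O(\sqrt{b\log b})$ with $n_+\le H$ such that, on $\mathcal E$,

$$
n_-\le T_M\le n_+,\qquad W_{T_M}=O(\log b). \tag{10}
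$$

### Applying Wald's identity

Let $T'=\max(n_-,\min(T_M,n_+))$, a bounded stopping time. Lemma A.1(i) and (10) give $\mathbb E_\theta T_M^4=O(b^4)$. By Cauchy–Schwarz on $\mathcal E^c$, we obtain $\mathbb E_\theta(T_M-T')^2=o(1)$. This proves the variance bound. Since $\mathbb E_\theta\max_{t\le H}W_t^2=O(b^2)$, we similarly obtain $\mathbb E_\theta W_{T'}=O(\log b)$.

Let $U_t=A_t-B_t$. Wald's identity gives $\mathbb E_\theta A_{T'}=\mathbb E_\theta B_{T'}=\mathbb E_\theta T'$. Using $\min(x,y)=\frac12(x+y-|x-y|)$, we conclude that

$$
\mathbb E_\theta T_M=\tfrac12(b/I+b/K)+\tfrac12\mathbb E_\theta|U_{T'}-d_b|+O(\log b).
$$

The process $|U_t-d_b|$ is a submartingale, so its expectation at $T'$ lies between its expectations at $n_-$ and $n_+$.

Let $\varsigma^2=\operatorname{Var}_\theta U_1$. The mean central limit theorem [14] states that, for a centered random walk and any 1-Lipschitz $f$,

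$$
|\mathbb Ef(U_t)-\mathbb Ef(\varsigma\sqrt t\,Z)|\le\mathbb E|U_1|^3/\varsigma^2.
$$

Here $U_1$ is a quadratic polynomial in a Gaussian variable, so the right side is at most $C\varsigma=O(1)$. The case $\varsigma=0$ is trivial. Since $\sqrt{n_\pm}=\sqrt{n_b}+O(\sqrt{\log b})$, it follows that

$$
\mathbb E_\theta T_M=n_b+\mathbb E\big(\varsigma\sqrt{n_b}\,Z-|d_b|\big)^++O(\log b). \tag{11}
$$

### Identifying the variance

The Fisher information in $(\mu,\zeta)$ is $\operatorname{diag}(\sigma^{-2},2)$. With $g=\log(I/K)$, this gives

$$
\varsigma^2=\sigma^2(\partial_\mu g)^2+\tfrac12(\partial_\zeta g)^2.
$$

At $\zeta=0$, (3) gives $\partial_\mu g=0$ and $\partial_\zeta g=2$. Thus $|\varsigma-\sqrt2|\le C|\zeta|$ on $\Theta$. Equation (3) also gives $|d_b|\ge c_1b|\zeta|$.

The derivative of $\mathbb E(yZ-d)^+$ in $y>0$ is $\varphi(d/y)$, where $\varphi$ is the standard normal density. Replacing $\varsigma$ by $\sqrt2$ in (11) therefore costs at most $C|\zeta|\sqrt b\,e^{-c_1b\zeta^2}=O(1)$. Replacing $b$ by $L$ costs $O(\log L)$. This proves (7). The remaining claims follow from $\mathbb EZ^+=1/\sqrt{2\pi}$ and the invariance of $n$ and $d$ under reversal. ∎

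## C: Proof of Theorem 5.2

Write $T=T_\gamma$. Let $(\mu_*,1)$ be interior to $\Theta$, and put $n_*=2L/\mu_*^2$. We may assume that the lower limit in the theorem is not $+\infty$, and we pass to a sequence attaining it. By symmetry,

$$
\mathbb E_\theta T\le n(\theta)+C\sqrt L
$$

on neighborhoods of both $(\mu_*,1)$ and $(-\mu_*,1)$.

Fix $\kappa>2$ for the first assertion, or $\kappa>1$ for the second. It suffices to prove the lower bound $1/\sqrt{\pi\kappa}$.

Let $H$ be an even integer with $H\sim\kappa n_*$, and let $r=L^{-1/3}$. For an arbitrary fixed $B$, consider the strips

$$
\mathcal R_\pm=\{\theta:\ |\mu\mp\mu_*|\le2r,\ |\zeta|\le B/\sqrt L\}.
$$

Estimates below are uniform on these strips. By (3), $\mathbb E_\theta T\le L/I(\theta)+O(\sqrt L)$ there.

### Comparing with a one-sided test

Let $a=L-L^{2/5}$ and

$$
N_\pm=\inf\Big\{t:\sum_{i\le t}(\pm\mu_*x_i-\mu_*^2/2)\ge a\Big\}.
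$$

On $\mathcal R_\pm$, this Gaussian random walk has drift $I(\theta)+O(r^2)$. For a walk with increments $X$ of positive mean, the expected overshoot is at most $\mathbb E(X^+)^2/\mathbb EX$ [15]. Wald's identity thus gives

$$
\mathbb E_\theta N_\pm=L/I(\theta)+O(L^{2/5}). \tag{12}
$$

For each fixed $\varepsilon>0$, Gaussian tails give $\mathbb P_\theta(N_\pm>t)\le e^{-c_1t}$ for $t\ge(1+\varepsilon)n_*$.

On the event $\mathcal B=\{T<N_\pm,\ T\le H\}$, the likelihood ratio of $(\pm\mu_*,1)$ to $\theta_0$ at time $T$ is below $e^a$. Lemma A.1(i) gives

$$
\mathbb P_{(\pm\mu_*,1)}(\mathcal B)\le e^aH/\gamma=He^{-L^{2/5}}.
$$

For $\theta\in\mathcal R_\pm$, the likelihood ratio of $\theta$ to $(\pm\mu_*,1)$ on $H$ observations has second moment $(1+O(r^2))^H=e^{O(L^{1/3})}$. By Cauchy–Schwarz, $\mathbb P_\theta(\mathcal B)\le e^{-L^{2/5}/3}$ eventually. Therefore

$$
\mathbb E_\theta(N_\pm-T)^+\le\mathbb E_\theta(N_\pm-H)^++H\,\mathbb P_\theta(\mathcal B)=o(1). \tag{13}
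$$

Combining (12), (13) and the upper bound on $\mathbb E_\theta T$ gives $\mathbb E_\theta(T-N_\pm)^+=O(\sqrt L)$.

### Truncating the waiting time

We claim that $\mathbb E_\theta(T-H)^+=o(\sqrt L)$.

Suppose first that $\kappa>2$. Markov's inequality for $(T-N_\pm)^+$ and the tail bound for $N_\pm$ give $q:=\mathbb P_\theta(T>H/2)=O(L^{-1/2})$. By Lemma A.1(i),

$$
\mathbb E_\theta(T-H)^+\le\frac H2\sum_{j\ge2}q^j=O(1).
$$

If $\kappa>1$ and the variance condition holds, use instead

$$
\mathbb E_\theta(T-H)^+\le\frac{\operatorname{Var}_\theta T}{H-\mathbb E_\theta T}=o(\sqrt L).
$$

This proves the claim. Now put $g_\pm=(\min(T,H)-N_\pm)^+$. These variables lie in $[0,H]$ and depend only on $x_1,\dots,x_H$. On $\mathcal R_\pm$,

$$
e_\pm(\theta):=\mathbb E_\theta g_\pm=\mathbb E_\theta T-L/I(\theta)+o(\sqrt L),\qquad e_\pm(\theta)=O(\sqrt L). \tag{14}
$$

For $\theta\in\mathcal R_+$ with $|\mu-\mu_*|\le r$, we have $\bar\theta\in\mathcal R_-$ eventually. Symmetry and (3) give

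$$
e_+(\theta)-e_-(\bar\theta)=\frac LK-\frac LI+o(\sqrt L)=2n_*\zeta+o(\sqrt L). \tag{15}
$$

### Averaging over the mean

Let $\bar x$ be the mean of the first $H$ observations and $Q=\sum_{i\le H}(x_i-\bar x)^2$. These statistics are independent and jointly sufficient. We may therefore replace $g_\pm$ by its conditional expectation $g_\pm(\bar x,Q)\in[0,H]$. Define

$$
\bar g_\pm(Q)=\frac1{2r}\int_{|y\mp\mu_*|\le r}g_\pm(y,Q)\,dy,\qquad \mathcal A_\pm(\rho)=\frac1{2r}\int_{|\mu\mp\mu_*|\le\rho}e_\pm(\mu,\sigma)\,d\mu.
$$

The law of $Q$ depends only on $\sigma$, and we write $\mathbb E^\sigma$ for expectation under it. By Fubini's theorem,

$$
\mathcal A_\pm(\rho)=\frac1{2r}\,\mathbb E^\sigma\!\int g_\pm(y,Q)\,\mathbb P\big(|y\mp\mu_*+\sigma Z/\sqrt H|\le\rho\big)\,dy.
$$

Let $\delta=L^{-2/5}$. The probability that $\sigma|Z|/\sqrt H>\delta$ decays faster than any power of $L$. Since $0\le g_\pm\le H$,

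$$
\mathcal A_\pm(r-\delta)-o(1)\le\mathbb E^\sigma\bar g_\pm\le\mathcal A_\pm(r+\delta)+o(1).
$$

By (14), $\mathcal A_\pm(r+\delta)-\mathcal A_\pm(r-\delta)=O(\sqrt L\,\delta/r)=o(\sqrt L)$. Hence $\mathbb E^\sigma\bar g_\pm=\mathcal A_\pm(r)+o(\sqrt L)$.

Now average (15) over $|\mu-\mu_*|\le r$. The substitution $\mu'=-\mu/\sigma$ has absolute Jacobian $1+o(1)$. It maps this interval to $\{|\mu'+\mu_*|\le r\}$ up to endpoint shifts of size $O(L^{-1/2})=o(r)$. Using $e_-=O(\sqrt L)$ again, we obtain

$$
\mathbb E^\sigma\bar g_+-\mathbb E^{1/\sigma}\bar g_-=2n_*\zeta+o(\sqrt L). \tag{16}
$$

### Passing to the limit

Let $V=(Q-H+1)/\sqrt{2H}$, and define nonnegative measures on $\mathbb R$ by

$$
\nu_{\pm,H}(F)=n_*^{-1/2}\,\mathbb E^1[\bar g_\pm\mathbf 1\{V\in F\}].
$$

Fix $h\in\mathbb R$ and take $\zeta=h/\sqrt{2H}$. The likelihood ratio of $Q$ under $\sigma=e^\zeta$ to its law under $\sigma=1$ is $\exp(h_HV-\psi_H)$, where

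$$
h_H=\sqrt{H/2}\,(1-e^{-2\zeta})\to h,\qquad \psi_H=(H-1)\big[\zeta-\tfrac12(1-e^{-2\zeta})\big]\to h^2/2.
$$

Since $B$ was arbitrary, (14) and convexity show that the Laplace transforms of $\nu_{\pm,H}$ are eventually bounded on every compact interval. The measures are therefore tight, and all exponential functions are uniformly integrable with respect to them. Along a subsequence they converge weakly to finite measures $\nu_\pm$, and their transforms converge locally uniformly.

Dividing (16) by $\sqrt{n_*}$ gives, for all real $h$,

$$
\int e^{hy}\nu_+(dy)-\int e^{-hy}\nu_-(dy)=\sqrt{2/\kappa}\;he^{h^2/2}=\sqrt{2/\kappa}\int e^{hy}y\varphi(y)\,dy.
$$

By uniqueness of Laplace transforms, $\nu_+$ minus the reflection of $\nu_-$ has density $\sqrt{2/\kappa}\,y\varphi(y)$. Both measures are nonnegative, so

$$
\nu_+(\mathbb R)\ge\sqrt{2/\kappa}\int_0^\infty y\varphi(y)\,dy=\frac1{\sqrt{\pi\kappa}}.
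$$

On the other hand, (14) at $\sigma=1$ shows that $\nu_+(\mathbb R)$ is the limit of the average of $(\mathbb E_{(\mu,1)}T-n(\mu,1))/\sqrt{n_*}$ over $|\mu-\mu_*|\le r$. On this interval $n(\mu,1)\sim n_*$, and a supremum is at least an average. This proves the theorem. Corollary 5.1 follows by combining it with Theorem 5.1. ∎

## D: Proof of Theorem 5.3

### Fixed windows

Let $\alpha=(w-1)/2>1$. By (4),

$$
\xi_1=X/\hat\sigma_1^2+(x_1^2-1)/2,\qquad X=\hat\mu_1x_1+(1-x_1^2)/2.
$$

Under $\mathbb P_0$, the variable $X$ is independent of $\hat\sigma_1^2$, has all moments, and exceeds $1/4$ with positive probability. Also $\mathbb P_0(\hat\sigma_1^2<\varepsilon)\asymp\varepsilon^\alpha$ for $\varepsilon\le1$. Conditioning on $X$ gives

$$
\mathbb P_0(\xi_1>y)\asymp y^{-\alpha}\qquad(y\to\infty). \tag{17}
$$

Lemma A.1(i) gives $\mathbb P_0(\xi_1>b+v)\le(w+1)/\gamma$. Hence $b\ge c_1\gamma^{1/\alpha}$ for large $\gamma$.

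For the upper bound, choose $y=C\gamma^{1/\alpha}$ so that $\mathbb P_0(\xi_1>y)\le1/(8\gamma)$, and let $\tilde s_t=\min(\xi_t,y)-v$. We have $\mathbb E_0\xi_1=0$ and $y|e^{\tilde s_1/y}-1|\le2(|\xi_1|+v)$. Dominated convergence gives $y(\mathbb E_0e^{\tilde s_1/y}-1)\to-v$, so $\mathbb E_0e^{\tilde s_1/y}\le1$ eventually.

Increments in one residue class modulo $w+1$ are independent. Apply the maximal inequality for exponential supermartingales to the backward partial sums in each class. It shows that, at any given time, the CUSUM of the $\tilde s_t$ exceeds $(w+1)yz$ with probability at most $(w+1)e^{-z}$.

Take $z=\log(8(w+1)\gamma)$. If $b\ge(w+1)yz$, then $\mathbb P_0(T_D\le t)\le t/(4\gamma)$ for all $t$. Lemma A.1(iii) would give an ARL of at least $2\gamma$, a contradiction. Hence $b=\gamma^{1/\alpha+o(1)}$.

Under $\mathbb P_\theta$, the ergodic theorem gives $T_D/b\to1/\mathbb E_\theta s_1$. Lemma A.1(ii) completes the proof of (a).

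### Properties of $G_v$

**Lemma D.1.** *For $v\ge0$ and $c>0$, we have $0<c-\frac12\log(1+2c)\le G_v(c)<\infty$. For $v>0$, the function $G_v$ is continuous on $[0,\infty)$.*

*Proof.* For $\tau<1$, take $p=(0,1+2c/\tau)$ on $[0,\tau)$ and $p=m_0$ afterwards. This path has cost below $c$ and gain $c-\frac12\log(1+2c)-v\tau$. Letting $\tau\to0$ proves the lower bound.

For all $m,m'\in\mathcal M$,

$$
\eta(m')\cdot(m-m_0)=I(m)+K(m')-D_{\rm KL}(m,m'). \tag{18}
$$

If $\mathcal C(p)<c$, Jensen's inequality gives $I(\bar p(u))\le c$ and $\int_0^\tau I(\bar p)\le c$. On the compact set $\{I\le c\}$ we have $K\le C_cI$, because both functions vanish only at $m_0$ and do so quadratically. We can take $C_c$ nondecreasing in $c$. By (18),

$$
\Gamma_v(p)\le(1+C_c)c-v\tau.
$$

This proves finiteness and $G_v(0+)=0$.

For $v>0$, the same inequality bounds $\tau$ on paths with nonnegative gain, and (8) then bounds $\int|p-m_0|$. Replace such a path by $m_0+(1-\varepsilon)(p-m_0)$. By convexity its cost is below $(1-\varepsilon)c$. Its gain changes by $O(\varepsilon)$, because $\eta$ is Lipschitz on $\{I\le c\}$. Thus $0\le G_v(c)-G_v((1-\varepsilon)c)\le C\varepsilon$, locally uniformly in $c$. ∎

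### A necessary threshold

**Lemma D.2.** *Suppose that $\mathbb E_0T_D\ge\gamma\to\infty$, $L/w\to c\in(0,\infty)$ and $v\to v_\infty\in[0,\infty)$. Then $\liminf b/w\ge G_{v_\infty}(c)$.*

*Proof.* Fix a path with $\mathcal C(p)<c$. Draw $x_i$ independently with mean parameter $p(i/w)$ for $i\le w(\tau+1)$. By Kolmogorov's maximal inequality, $\hat\theta_t-\bar p(t/w)\to0$ in probability, uniformly for $t\le w\tau$.

Since $w^{-1}\sum_t|Y_t|$ is bounded in probability, we may replace $\eta(\hat\theta_t)$ by $\eta(\bar p(t/w))$ in the normalized sum of the increments. Chebyshev's inequality then gives $w^{-1}\sum_{t\le w\tau}s_t\to\Gamma_{v_\infty}(p)$ in probability. Likewise, the log-likelihood ratio against $\mathbb P_0$, divided by $w$, tends to $\mathcal C(p)$.

If $b/w\le\Gamma_{v_\infty}(p)-\varepsilon$ along a subsequence, a change of measure gives

$$
\mathbb P_0(T_D\le w(\tau+1))\ge e^{-w(\mathcal C(p)+o(1))}.
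$$

Lemma A.1(i) bounds the left side by $e^{-w(c+o(1))}$, a contradiction. ∎

### A sufficient threshold

**Lemma D.3.** *Fix $v,c,\varepsilon>0$. If $w\to\infty$ and $b\ge w(G_v(c)+\varepsilon)$, then $\log\mathbb E_0T_D\ge(c-o(1))w$.*

*Proof.* Let $\mathcal E_l$ be the event that $\sum_{t\le l}s_t>b$ and $I(\hat\theta_t)\le c$ for all $t\le l$. By stationarity,

$$
\mathbb P_0(T_D\le t)\le t\Big[\mathbb P_0(I(\hat\theta_1)>c)+\sum_{l\ge1}\mathbb P_0(\mathcal E_l)\Big].
$$

By Lemma A.1(iii), it suffices to bound the bracket by $e^{-(c-o(1))w}$. Lemma A.2 handles its first term.

*Long segments.* Given all later observations, $\xi_t\mathbf 1\{I(\hat\theta_t)\le c\}$ is a centered quadratic in $x_t$ with bounded coefficients. For some fixed $\lambda>0$, its conditional moment generating function at $\lambda$ is at most $e^{\lambda v/2}$. Integrating out $x_1,x_2,\dots$ in turn gives $\mathbb P_0(\mathcal E_l)\le e^{-\lambda vl/2}$. With $A=2c/(\lambda v)$, the terms with $l>Aw$ sum to $O(e^{-cw})$.

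*A deterministic comparison.* Let $\rho>0$ be the smallest variance in $\{I\le c\}$. On $\mathbb R^2$ define

$$
F_1(a,q)=\frac a{\max(q-a^2,\rho)},\qquad F_2(a,q)=\frac12-\frac1{2\max(q-a^2,\rho)}.
$$

These functions are Lipschitz on bounded sets, $(F_1,F_2)=\eta$ on $\{I\le c\}$, and $F_2$ is nondecreasing in $q$. Put $\xi_t'=F_1(\hat\theta_t)x_t+F_2(\hat\theta_t)(x_t^2-1)$.

Fix a large integer $k$ and let $h=\lceil w/k\rceil$, so that $(k-1)h\le w\le kh$ eventually. Divide the data into blocks of length $h$, and let $\bar Y_j$ be the average of $Y_t$ in block $j$. We claim that if $Nh\le(A+1)w$ and

$$
h\sum_{j=1}^{N+k+1}I(\bar Y_j)<cw, \tag{19}
$$

then

$$
\frac1w\sum_{t\le Nh}(\xi_t'-v)\le G_v(c)+O(k^{-1/2}). \tag{20}
$$

The implied constants depend only on $c$ and $v$.

Let $p=\bar Y_j$ on the cell $[\frac{j-1}{k+1},\frac j{k+1})$, and let $\tau=N/(k+1)$. By (19), $\mathcal C(p)<c$. In particular $\eta(\bar p)=(F_1,F_2)(\bar p)$. We compare the left side of (20) with $\Gamma_v(p)$.

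Put $(a_j,q_j)=h\bar Y_j/w$ and $\ell_j=w^{-1}\sum_{t\in\text{block }j}(1+|x_t|)$. By (8), (19) and Cauchy–Schwarz,

$$
\sum_jq_j=O(1),\qquad\sum_j\ell_j=O(1),\qquad\max_j\ell_j=O(k^{-1/2}).
$$

For $j\le N$, define

$$
(a_j^*,q_j^*)=\sum_{i=j+1}^{j+k}(a_i,q_i),\qquad Q_j=q_j+q_{j+k-1}+q_{j+k}+q_{j+k+1}.
$$

For $t$ in block $j$, the window defining $\hat\theta_t$ contains blocks $j+1,\dots,j+k-2$. It is contained in the remainder of block $j$ together with blocks $j+1,\dots,j+k$. For $u=(j-y)/(k+1)$ with $y\in[0,1]$,

$$
\bar p(u)=\frac{w}{h(k+1)}\Big[(a_j^*,q_j^*)+y(a_j,q_j)+(1-y)(a_{j+k+1},q_{j+k+1})\Big],
$$

where the prefactor is $1-O(1/k)$. Thus $\hat\theta_t$ and $\bar p(u)$ both have first coordinate $a_j^*+O(k^{-1/2})$ and second coordinate $q_j^*+O(Q_j+1/k)$.

Consider first the terms $F_1x-F_2$. Their contributions to the normalized sum over block $j$ and to the integral over cell $j$ both equal

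$$
F_1(a_j^*,q_j^*)\,a_j-F_2(a_j^*,q_j^*)\,h/w+O\big(\ell_j(k^{-1/2}+Q_j)\big).
$$

These errors sum to $O(k^{-1/2})$. The total drift terms differ by $O(1/k)$.

It remains to compare the terms $F_2x^2$. Here $q_j$ need not be small, and we use monotonicity. Let $r_t$ be the sum of $x_i^2/w$ over the indices $i>t$ in block $j$. The second coordinate of $\hat\theta_t$ is at most $q_j^*+r_t$. Up to an error $O(q_jk^{-1/2})$, block $j$ therefore contributes at most

$$
\sum_{t\in\text{block }j}\frac{x_t^2}wF_2(a_j^*,q_j^*+r_t)\le\int_0^{q_j}F_2(a_j^*,q_j^*+r)\,dr,
$$

because the left side is a lower Riemann sum. The second coordinate of $\bar p(u)$ is at least $q_j^*+yq_j-O(1/k)$. Cell $j$ therefore contributes at least this same integral, up to $O(q_jk^{-1/2})$. Summing over $j$ proves (20).

*Short segments.* For $l\le Aw$, prepend fewer than $h$ independent standard normal observations so that the segment length becomes a multiple $Nh$ of $h$. The original increments are unchanged, because the windows look forward. With probability at least $1/2$, independently of $\mathcal E_l$, the added observations have sum of squares at most $2h$. In that case, under (19), their increments contribute $O(1/k)$ to the left side of (20).

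On $\mathcal E_l$ we have $\xi_t'=\xi_t$ along the original segment. Choose $k$ so that the total error is below $\varepsilon$. Then $\mathcal E_l$, the bound on the added observations, and (19) cannot all hold. Hence $\mathbb P_0(\mathcal E_l)$ is at most twice the probability that (19) fails.

For this fixed $k$, the number of blocks is bounded and the blocks are independent. Lemma A.2 bounds the probability that (19) fails by $e^{-(c-o(1))w}$, uniformly in $l\le Aw$. Summing over $l$ completes the proof. ∎

### Computing the delay

Under the assumptions of (b), Lemma D.2 gives $\liminf b/w\ge G_v(c)$; this is trivial if $c=0$. Applying Lemma D.3 with any $c'>c$ gives $\limsup b/w\le G_v(c')$. By continuity, $b/w\to G_v(c)$.

Under $\mathbb P_\theta$, apply the law of large numbers from Lemma D.2 to the constant path, using Kolmogorov's inequality for uniformity in $t$. By (18), for each fixed $C$ and bounded $v$,

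$$
\max_{t\le Cw}\big|S_t-t(J-v)^+\big|/w\to0\quad\text{in probability}. \tag{21}
$$

Thus $T_D/w\to1+G_v(c)/(J-v)$ in probability. Lemma A.1(ii) proves (b). ∎

## E: Proof of Corollary 5.2

Let $\Phi(v,c)=c^{-1}(1+G_v(c)/(J-v))$.

### Achievability

Fix $0<v<J$ and $c'>c$. Take $w=\lceil L/c\rceil$ and $b=w(G_v(c')+\varepsilon)$. By Lemma D.3 the ARL is eventually at least $\gamma$. Apply (21) and Lemma A.1(ii), and then let $c'\downarrow c$ and $\varepsilon\downarrow0$. This shows that the optimal delay is at most $(\Phi(v,c)+o(1))L$. Since $G_v\le G_0$, allowing $v=0$ does not lower the infimum of $\Phi$.

### Excluding other tunings

Consider any sequence of tunings with ARL at least $\gamma$ and $\mathbb E_\theta T_D\le C_0L$. Since $T_D>w$, we have $w\le C_0L$.

First we bound $b+v$ from below. Fix $\delta\in(0,1]$ with $C_0\delta^2\le1/2$. The conditions

$$
\hat\sigma_1^2\ge1+\delta,\qquad\hat\mu_1x_1\ge0,\qquad x_1^2>1+4(b+v)/\delta
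$$

are independent under $\mathbb P_0$, and together they imply $s_1>b$. By Cramér's theorem, the first has probability at least $c_1e^{-w\delta^2}$ for all $w\ge4$. Lemma A.1(i) therefore gives

$$
c_1e^{-L/2-4(b+v)/\delta}\le(w+1)/\gamma.
$$

Hence $b+v\ge c_1L$ eventually.

Next, for $0\le v'\le v$ we have $S_t+v\le v'+\sum_{i\le t}(\xi_i-v')^+$. Markov's inequality and Lemma A.1(iii) give

$$
\mathbb E_\theta T_D\ge\frac{b+v-v'}{2\,\mathbb E_\theta(\xi_1-v')^+}. \tag{22}
$$

The inverse chi-square moments show that $\sup_{w\ge4}\mathbb E_\theta|\xi_1|^{5/4}<\infty$. If $v$ were unbounded, (22) with a large fixed $v'$ would contradict $\mathbb E_\theta T_D\le C_0L$. So $v$ is bounded, and (22) with $v'=0$ gives $b=O(L)$.

Finally, suppose that $L/w\to\infty$ along a subsequence. Put $r=8\gamma^{-1/(2w)}$, which is eventually at most $1/3$. The event that $|x_i|\le r$ for all $i\le2w$ has $\mathbb P_0$-probability at least $(r/2)^{2w}=16^w/\gamma>2w/\gamma$. By Lemma A.1(i), it cannot force an alarm by time $2w$. On this event, $\xi_t\ge1/(3r^2)-1/2$ for all $t\le w$. Hence

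$$
b\ge w\big(e^{L/w}/192-1/2-v\big),
$$

which contradicts $b=O(L)$.

Every subsequence therefore has a further subsequence along which $L/w\to c\in(0,\infty)$, $v\to v_\infty$ and $b/w\to\beta<\infty$. By Lemmas D.1 and D.2, $\beta\ge G_{v_\infty}(c)>0$. If $v_\infty\ge J$, then (21) gives $T_D/w\to\infty$ in probability, which is excluded. Thus $v_\infty<J$, and (21) gives $\liminf\mathbb E_\theta T_D/L\ge\Phi(v_\infty,c)$. This proves that the optimal delay is $(\inf\Phi+o(1))L$.

### Attainment of the minimum

By its definition as a supremum, $G_v(c)$ is jointly lower semicontinuous. Hence so is $\Phi$. We check that $\Phi$ tends to infinity at the open boundaries of its domain.

As $c\to0$, we have $\Phi\ge1/c\to\infty$. As $v\to J$ with $c$ in a compact subset of $(0,\infty)$, Lemma D.1 gives $\Phi\to\infty$.

For $c\to\infty$, constant paths at $\theta'$ give $\liminf_{c\to\infty}G_J(c)/c\ge(J(\theta')-J)/I(\theta')$. The right side is unbounded as the variance of $\theta'$ tends to zero with its mean fixed. Since $G_v\ge G_J$ for $v<J$, it follows that $\Phi\to\infty$ uniformly in $v$.

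The infimum is therefore attained at some $(v,c)$.

### The strict gap

Let $\theta_*$ have mean $0$ and variance $e^{-z}$. Then $J(\theta_*)=J$ and $I(\theta_*)=I_*(J)=:I_*$. If $c\le I_*$, then $\Phi(v,c)>1/c\ge1/I_*$.

Otherwise let $\tau=c/I_*-1>0$. Consider the path that equals $\theta_*$ on $[0,\tau+1-\varepsilon^2)$ and $m_0$ on $[\tau+1-\varepsilon^2,\tau+1+\varepsilon]$. Its cost is below $c$. Its gain integrand equals $J-v$ on $[0,\tau-\varepsilon^2]$ and $J-v+O(\varepsilon)$ on $[\tau-\varepsilon^2,\tau+\varepsilon]$. For small $\varepsilon$, its gain therefore exceeds $\tau(J-v)$. Hence $\Phi(v,c)>(1+\tau)/c=1/I_*$. In both cases $R(J)<I_*(J)$.

It remains to show that $I_*(J)\le M(\theta)$. On the level set $\{I=i\}$, put $y=\sigma^2$, so that $\mu^2=2i-(y-1-\log y)$. Then

$$
2K=\frac{2+2i+\log y}{y}-2+\log y,\qquad\frac{d(2K)}{dy}=-\frac{\mu^2}{y^2}\le0.
$$

So $J$ is largest on this level set at the pure variance decrease. Along pure variance decreases, $I$ and $J$ increase together. Therefore $I(\theta)\ge I_*(J(\theta))$ for every $\theta$. Applying this also to $\bar\theta$ gives $M(\theta)\ge I_*(J)$. ∎
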